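# Limitations of a Fixed Temperature: The Exact Cost of Private Top-N Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal error of differentially private top-$N$ selection from $L$ items, including the leading constant. The standard algorithm samples $N$ times from a softmax at one temperature. We show that this is suboptimal, whichever temperature is used. Drawing the inverse temperatures uniformly at random divides the worst-case expected error by $2$ under pure privacy, and by $\sqrt3$ under concentrated or approximate privacy. No private mechanism does better. The results hold as $L/N\to\infty$, for every $N\ge2$ under pure privacy and for $N\to\infty$ otherwise, with an explicit smallness condition on $\delta$. The same argument gives the sharp constant in the approximation–smoothness trade-off of Epasto, Mahdian, Mirrokni and Zampetakis.

## 1 Introduction

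Reporting the $N$ most popular of $L$ items is a basic task in differential privacy [2]. The standard solution is *peeling*: sample an item from a softmax of the scores, remove it, and repeat [3, 4]. Its error is optimal up to constant factors in wide parameter ranges [5, 6]. Much later work has targeted the constants, through tighter accounting [7–9] or different samplers [10–13]. To our knowledge, the optimal leading constant has remained open, as has the question of whether peeling attains it.

**Our view: one capacity shared by all temperatures.** Mudarisov, Burtsev, Petrova and State [1] describe softmax attention as a top-$N$ selector of limited capacity. The normaliser dilutes the weights as $L$ grows, and lowering the temperature $T$ to compensate raises the sensitivity like $1/T$. In private selection, sensitivity is what the privacy budget pays for. We observe that the dilution is bounded *in total over all temperatures*, so no input can be a worst case for many temperatures at once. This gives four results.

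1. **Capacity bound.** The area under the curve of selection loss against $1/T$ is at most $\ln(L/N)$ (Lemma 1).
2. **Optimal error.** Uniformly random inverse temperatures gain a factor $2$ or $\sqrt3$, and a lower bound for all mechanisms matches this (Theorem 1).
3. **Limits of a fixed temperature.** One temperature is optimal when almost every returned item must be good (Theorem 2), but not for the total score (Corollary 2).
4. **Gradient bound.** The least product of loss and $\ell_\infty\to\ell_1$ Lipschitz constant of any normaliser is $(\frac12+o(1))\ln L$ (Theorem 3).

Under concentrated privacy, the worst-case accuracy of standard peeling is therefore available at one third of its budget. We take the viewpoint from [1] but rely on none of its formal statements.

## 2 Theoretical Analysis

A dataset is a finite multiset of ballots in $\{0,1\}^L$, and its score vector $x$ is their sum. Neighbouring datasets differ by adding or removing one ballot. A mechanism returns a set $S$ of $N$ items. As in [6], the error is the score lost per item,
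$$
\operatorname{err}(x,S)=\frac1N\Big(\operatorname{top}_N(x)-\sum_{i\in S}x_i\Big),
$$
where $\operatorname{top}_N$ is the sum of the $N$ largest coordinates. Write $\ell=\ln(L/N)$ and $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$.

We treat three privacy notions together. A pair of laws $(P,Q)$ is *private* if the relevant condition holds in both orders:

- **$\varepsilon$-DP:** $P(E)\le e^\varepsilon Q(E)$ for all events $E$.
- **$\rho$-zCDP** [14]: the Rényi divergences satisfy $D_\lambda(P\|Q)\le\rho\lambda$ for all $\lambda>1$.
- **$(\varepsilon,\delta)$-DP:** $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$.

On a finite output space, the private pairs form a closed convex set. A mechanism is private if its output laws on neighbouring datasets form private pairs. Let $\mathcal E^*$ be the infimum, over private mechanisms, of the worst-case expected error.

Let $\Phi$ be the standard normal distribution function. The Gaussian privacy curve [15] is
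$$
\delta_\varepsilon(s)=\Phi\Big(-\frac\varepsilon{\sqrt s}+\frac{\sqrt s}2\Big)-e^\varepsilon\,\Phi\Big(-\frac\varepsilon{\sqrt s}-\frac{\sqrt s}2\Big),\qquad\delta_\varepsilon(0)=0 .
$$
For zCDP put $\mu=\sqrt{2\rho}$. For $(\varepsilon,\delta)$-DP define $\mu>0$ by $\delta_\varepsilon(\mu^2)=\delta$, and assume
$$
12\mu^2+9\mu^4\le4\varepsilon^2. \tag{1}
$$
Only the lower bounds use (1). It holds for every $\varepsilon>0$ once $\delta$ is small enough, for example when $\varepsilon=1$ and $\delta\le0.006$.

Each notion has an exponent $p$ and a standard inverse temperature $b$:

| Privacy | $p$ | $b$ |
|---|---|---|
| $\varepsilon$-DP | $1$ | $\varepsilon/N$ |
| $\rho$-zCDP and $(\varepsilon,\delta)$-DP | $2$ | $2\mu/\sqrt N$ |

**Regime.** The privacy parameters are fixed and $L/N\to\infty$. If $p=2$, then also $N\to\infty$. If $p=1$, then $N\ge2$ is arbitrary.

The softmax weights at inverse temperature $\beta=1/T$ are $\alpha_i^\beta(x)=e^{\beta x_i}/\sum_je^{\beta x_j}$. We start with their capacity. All proofs are in Appendix A.

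**Lemma 1.** *Let $x\in\mathbb R^n$, let $\tau$ be its $m$-th largest coordinate, and put $R(\beta)=\sum_i\alpha_i^\beta(x)(\tau-x_i)_+$. Then*
$$
R(\beta)\le\frac1\beta\ln\frac nm\qquad\text{and}\qquad\int_0^\infty R(\beta)\,d\beta\le\ln\frac nm .
$$

The first bound is the familiar one. The second shows that a single $x$ cannot come close to it over a wide range of $\beta$.

*Peeling with schedule $(\beta_1,\dots,\beta_N)$* samples its $t$-th item from the softmax at $\beta_t$ over the items not yet chosen.

**Corollary 1.** *If the $\beta_t$ are independent and uniform on $[0,B]$, then peeling has expected error at most $(\ell+1)/B$ on every input. The same bound holds if every $\beta_t$ equals $B$.*

The two schedules have the same guarantee, but the random one uses less privacy budget.

### 2.1 Error analysis

**Lemma 2.** *Fix $\eta\in(0,1)$. Suppose that $0\le\beta_t\le2b$ and $\sum_t\beta_t^p\le(1-\eta)Nb^p$. Then peeling is private, provided in the $(\varepsilon,\delta)$ case that $N$ is large enough in terms of $\varepsilon,\delta,\eta$. For $\varepsilon$-DP and zCDP one may take $\eta=0$.*

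A uniform variable on $[0,B]$ has $p$-th moment $B^p/(p+1)$. We can therefore afford $B\approx(p+1)^{1/p}b$.

**Random-temperature peeling.** Put $\theta_N=\frac1{p+1}+\sqrt{(\ln N)/N}$ and $B=((1-\eta)/\theta_N)^{1/p}\,b$. Draw $u_1,\dots,u_N$ independently and uniformly from $[0,1]$, and redraw the whole vector until $\sum_tu_t^p\le N\theta_N$. Then peel with $\beta_t=Bu_t$.

**Theorem 1.** *In the regime above,*
$$
\mathcal E^*=(1+o(1))\,(p+1)^{-1/p}\,\frac\ell b .
$$
*Explicitly,*
$$
\mathcal E^*\sim\frac{N\ell}{2\varepsilon}\ \ (\varepsilon\text{-DP}),\qquad
\mathcal E^*\sim\ell\sqrt{\frac N{24\rho}}\ \ (\rho\text{-zCDP}),\qquad
\mathcal E^*\sim\frac{\ell\sqrt N}{\sqrt{12}\,\mu}\ \ ((\varepsilon,\delta)\text{-DP}).
$$
*When $N\to\infty$, random-temperature peeling attains these values as $\eta\to0$.*

The restriction $N\ge2$ under pure privacy is necessary. For $N=1$ the classical packing argument gives $\mathcal E^*\sim\ell/\varepsilon$. Two items can thus be selected with asymptotically the same error per item as one.

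### 2.2 Lower bounds for arbitrary mechanisms

A general mechanism may inspect individual ballots, so we first reduce to mechanisms that see only scores. Call an item *$\Delta$-bad* if its score is more than $\Delta$ below the $N$-th largest score.

**Lemma 3.** *For every private mechanism there is a measurable family of output laws $(P_z)_{z\in\mathbb R^L}$ with the following properties.*

1. *The pair $(P_z,P_{z'})$ is private whenever $\operatorname{osc}(z-z')\le1$.*
2. *The worst-case expected error of the family exceeds that of the mechanism by at most $1$.*
3. *For every $\Delta$, the worst-case expected fraction of $(\Delta+1)$-bad items returned by the family is at most that of $\Delta$-bad items returned by the mechanism.*

Next we draw the scores at random. Let $g$ be a fixed odd Lipschitz function with $0\le g\le1$ on $[0,1]$ and $g=1$ on $[1,\infty)$. Fix $\eta\in(0,\frac12)$ and $\kappa\in(1,p+1]$, and set
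$$
\gamma=\int_0^1g,\qquad B=\kappa^{1/p}b,\qquad a=\frac{(1-\eta)\ell}{\gamma B},\qquad\Psi(t)=B\int_0^tg(s/a)\,ds. \tag{2}
$$
Let $z_1,\dots,z_L$ be independent with density proportional to $e^{-\Psi}$. If $p=1$, put $y=z$. If $p=2$, put $y=z+v/4$, where $v$ is an independent uniform vector in $\{-1,1\}^L$.

**Lemma 4.** *Let $(P_z)$ satisfy Lemma 3(1), let $S\sim P_y$, and put $G=\frac1N\sum_{i\in S}g(y_i/a)^p$. Then:*

1. *with probability $1-o(1)$, at least $N$ coordinates of $y$ are at least $a$;*
2. *$\limsup\mathbb E\,G\le1/\kappa$.*

Informally, any mechanism that returns item $i$ pays as if it had used the inverse temperature $\Psi'(y_i)$. Choosing $g(t)\approx t^{1/p}$ makes this price linear in the score and gives Theorem 1. Choosing $g\approx1$ makes all high scores equally expensive and gives the next result.

**Theorem 2.**

1. *Suppose private mechanisms return an expected fraction $o(1)$ of $\Delta$-bad items, uniformly over datasets. Then $\Delta\ge(1-o(1))\ell/b$.*
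2. *Peeling at a fixed $\beta>0$ has this guarantee with $\Delta=(1+o(1))\ell/\beta$. If $\ln N=o(\ln L)$, then for some such $\Delta$ it returns no $\Delta$-bad item with probability $1-o(1)$.*

By Lemma 2, some $\beta=(1-o(1))b$ is private, so the two parts match.

### 2.3 Gradient sensitivity

Epasto et al. [16] study maps $f$ from $\mathbb R^L$ to the probability simplex that satisfy
$$
\|f(x)-f(x')\|_1\le c\,\|x-x'\|_\infty,\qquad\langle x,f(x)\rangle\ge\max_ix_i-\Delta
$$
for all $x,x'$. Their Theorem 4.4 gives $c\Delta\ge\frac14\log_2L\approx0.36\ln L$, while softmax gives the upper bound $\ln L$.

**Theorem 3.** *Let $M_L\sim\sqrt{2\ln L}$ be the expected maximum of $L$ independent standard normal variables. Then*
$$
\tfrac14M_L^2\le\inf_f\,c\Delta\le\tfrac12\ln L .
$$
*The upper bound is achieved by the averaged softmax $f=\frac1{2c}\int_0^{2c}\alpha^\beta\,d\beta$.*

## 3 Comparison with a Fixed Temperature

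Our comparison is analytic; we report no experiments. The following statement shows that better accounting for the standard algorithm cannot close the gap.

**Corollary 2.** *If peeling at a fixed inverse temperature $\beta$ is private, then $\beta\le(1+o(1))b$, and its worst-case expected error is at least $(1-o(1))\ell/b$.*

With Corollary 1 and Lemma 2, this gives the exact leading terms below.

| Privacy | Best fixed temperature | Best mechanism | Ratio |
|---|---|---|---|
| $\varepsilon$-DP | $N\ell/\varepsilon$ | $N\ell/(2\varepsilon)$ | $2$ |
| $\rho$-zCDP | $\ell\sqrt{N/(8\rho)}$ | $\ell\sqrt{N/(24\rho)}$ | $\sqrt3$ |
| $(\varepsilon,\delta)$-DP | $\ell\sqrt N/(2\mu)$ | $\ell\sqrt N/(\sqrt{12}\,\mu)$ | $\sqrt3$ |

## 4 Discussion

Earlier work on private top-$N$ selection follows three lines.

1. *Tighter accounting.* Durfee and Rogers [7] identified the bounded-range property of softmax. Dong, Durfee and Rogers [8] studied its optimal composition, and Cesar and Rogers [9] proved the $\beta^2/8$ bound for zCDP. Lemma 2 belongs to this line, and we prove it for completeness.
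2. *Other samplers.* These include permute-and-flip [10], one-shot noise addition [11] and joint mechanisms [12, 13]. We know of no guarantee for them with a worst-case leading term below $\ell/b$.
3. *Lower bounds.* Packing [18] and fingerprinting [5, 6] determine orders of magnitude. The closest result is that of Steinke and Ullman [6], who use the same error measure.

Several of our tools have precedents.

- The **capacity bound** is a form of thermodynamic integration [21]. Spreading a logarithmic loss over a random parameter is familiar from random-radius metric partitions [22].
- The **lower bound** is related to fingerprinting and score attacks [6, 19], and to central limit theorems for privacy [15, 20]. Reductions to mechanisms that see only the query answers appear in [23]. The sharp constants come from matching the prior (2) to the privacy cost, and from a test that is exactly symmetric between the two neighbouring inputs.
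- The **gradient bound** concerns arbitrary maps. Samakhoana and Grimmer [17] study a different constant, the uniform error of convex smoothings of the maximum.

The results have limits. They concern the worst case over datasets of unrestricted size, and Lemma 3 uses very large datasets. We do not claim that random temperatures help on every input. The $o(1)$ terms may also decay slowly in $L/N$.

## 5 Conclusions

The softmax normaliser has one logarithmic capacity for all temperatures together. This fact gives the optimal leading constant of private top-$N$ selection under the three standard privacy notions.

**Practical takeaways.** If the objective is the worst-case total score of the returned set, draw the inverse temperatures uniformly. If nearly every returned item must meet the same threshold, keep one temperature.

**Future directions.** We have not determined the constant for bounded $N$ under concentrated or approximate privacy, for bounded $L/N$, or for values of $\delta$ that violate (1).

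## Appendix A. Theory Justification

Throughout, $\zeta$ is a standard normal variable independent of everything else.

### Proof of Lemma 1

Put $Z(\beta)=\sum_ie^{-\beta(\tau-x_i)_+}$. Then $Z(0)=n$ and $Z\ge m$. Also
$$
R(\beta)=\frac{-Z'(\beta)}{\sum_ie^{\beta(x_i-\tau)}}\le-\frac{Z'(\beta)}{Z(\beta)} .
$$
The integral of the right side over $[0,\infty)$ is at most $\ln(n/m)$, which is the second claim. The right side is nonnegative, and it is nonincreasing because $\ln Z$ is convex. This gives the first claim. ∎

### Proof of Corollary 1

Before round $t$, the set $A$ of remaining items has size $L-t+1$, and $m=N-t+1$ items are still to be chosen. Let $\tau$ be the $m$-th largest score in $A$. For every $i\in A$,
$$
\operatorname{top}_m(x|_A)-x_i-\operatorname{top}_{m-1}(x|_{A\setminus\{i\}})=(\tau-x_i)_+ .
$$
Along the run, these losses sum to $N\operatorname{err}(x,S)$. The set $A$ is independent of $\beta_t$. For either schedule, Lemma 1 therefore bounds the expected loss in round $t$ by $B^{-1}\ln\frac{L-t+1}{N-t+1}$. The sum over $t$ is $B^{-1}\ln\binom LN\le N(\ell+1)/B$. ∎

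### Proof of Lemma 2

Let $x,x'$ be the scores of neighbouring datasets, so that $\operatorname{osc}(x-x')\le1$. Run peeling on $x$. Let $\xi_t$ be the log-ratio of the conditional probabilities of the $t$-th choice under $x$ and $x'$. Write $\mathbb E_t$ for expectation given the earlier choices.

Given those choices, $\xi_t$ lies in an interval of length $\beta_t$ and $\mathbb E_te^{-\xi_t}=1$. In particular $|\xi_t|\le\beta_t$.

*Pure privacy.* We have $|\sum_t\xi_t|\le\sum_t\beta_t\le\varepsilon$.

*Concentrated privacy.* Hoeffding's lemma applied to $\mathbb E_te^{-\xi_t}=1$ gives $\mathbb E_t\xi_t\le\beta_t^2/8$. A second application gives
$$
\mathbb E_te^{(\lambda-1)\xi_t}\le e^{(\lambda-1)\lambda\beta_t^2/8}.
$$
Iterating over $t$ yields $D_\lambda\le\lambda\sum_t\beta_t^2/8\le\lambda\rho$.

*Approximate privacy.* Define
$$
H(w,s)=\mathbb E\big(1-e^{\varepsilon-w-s/2-\sqrt s\,\zeta}\big)_+ .
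$$
We must show that $\mathbb EH(\sum_t\xi_t,0)\le\delta$.

We have $H(0,s)=\delta_\varepsilon(s)$, and $H$ is nondecreasing in $s$ by Jensen's inequality. For $s>0$ it satisfies
$$
\partial_sH=\tfrac12(\partial_w+\partial_w^2)H.
$$
Put $s_0=\eta\mu^2/2$. Since $H$ is a Gaussian smoothing of a bounded function, its derivatives of each fixed order are bounded on $s\ge s_0$.

Expanding $\mathbb E_te^{-\xi_t}=1$ gives $\mathbb E_t\xi_t=\frac12\mathbb E_t\xi_t^2+O(\beta_t^3)$. The conditional variance is at most $\beta_t^2/4$, so $\mathbb E_t\xi_t^2\le\beta_t^2/4+O(\beta_t^4)$. With $r_t=s_0+\sum_{j>t}\beta_j^2/4$, Taylor's formula and $\partial_sH\ge0$ give
$$
\begin{aligned}
\mathbb E_tH(w+\xi_t,r_t)&=H(w,r_t)+(\mathbb E_t\xi_t^2)\,\partial_sH(w,r_t)+O(\beta_t^3)\\
&\le H(w,r_{t-1})+O(\beta_t^3).
\end{aligned}
$$
Iterate this, using $r_0\le(1-\eta/2)\mu^2$ and $\sum_t\beta_t^3=O(N^{-1/2})$. We obtain
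$$
\mathbb EH\Big(\sum_t\xi_t,0\Big)\le\mathbb EH\Big(\sum_t\xi_t,s_0\Big)\le\delta_\varepsilon\big((1-\eta/2)\mu^2\big)+O(N^{-1/2}).
$$
Direct differentiation gives
$$
\delta_\varepsilon'(s)=\frac{e^{-(\varepsilon-s/2)^2/(2s)}}{\sqrt{8\pi s}}>0,\qquad
\frac{\delta_\varepsilon''(s)}{\delta_\varepsilon'(s)}=\frac{4\varepsilon^2-4s-s^2}{8s^2}. \tag{3}
$$
Thus $\delta_\varepsilon$ is strictly increasing, and the bound is below $\delta$ for large $N$. ∎

### Proof of Lemma 3

Let $\mathcal V$ be the set of ballots other than the $L$ unit vectors. Take $x\in\mathbb Z^L$, an integer $K\ge\|x\|_\infty$, a vector $h\in\{0,\dots,K\}^{\mathcal V}$ and $j\in\{0,\dots,K\}$.

Let $D(x,h,j)$ contain $h_v$ copies of each $v\in\mathcal V$, together with the unit ballots needed to make its score vector $x+(K2^L+j)\mathbf 1$. The required numbers of unit ballots are nonnegative, because $\sum_vh_vv_i\le K2^{L-1}$.

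Let $Q_x^K$ be the output law of the mechanism on $D(x,h,j)$, with $(h,j)$ uniform. By a diagonal argument, along a subsequence $K\to\infty$ we have $Q_x^K\to Q_x$ for all $x\in\mathbb Z^L$. Adding a constant to all scores changes neither the error nor the bad items. Hence $(Q_x)$ inherits both accuracy guarantees of the mechanism.

Since $D(x+\mathbf 1,h,j)=D(x,h,j+1)$ for $j<K$, we have $Q_{x+\mathbf 1}=Q_x$.

Now add a ballot $v$ to $D(x,h,j)$. If $v$ is a unit vector, the result is $D(x+v,h,j)$. If $v\in\mathcal V$ and $h_v<K$, the result is $D(x+v,h',j)$, where $h'$ is $h$ with $h_v$ increased by one. So $(Q^K_x,Q^K_{x+v})$ is within total variation $1/(K+1)$, in each component, of a mixture of private pairs. By convexity and closedness, $(Q_x,Q_{x+v})$ is private for every $v\in\{0,1\}^L$.

Finally, set
$$
P_z=\int_0^1Q_{\lfloor z+\theta\mathbf 1\rfloor}\,d\theta .
$$
The integrand has period $1$ in $\theta$, so $P_{z+c\mathbf 1}=P_z$ for all real $c$. If $\operatorname{osc}(z'-z)\le1$, we may therefore assume that $z'-z\in[0,1]^L$. For each $\theta$, the two rounded vectors then differ by an element of $\{0,1\}^L$. Convexity gives (1).

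Shifting and rounding change each difference of two scores by at most $1$. This gives (2) and (3). ∎

### Proof of Lemma 4

Note that $Ba=\Theta(\ell)$ and $a\to\infty$.

*Part 1.* The function $\Psi$ is even and nonnegative. It satisfies $\Psi(a)=(1-\eta)\ell$ and has slope $B$ beyond $a$. Hence $\int e^{-\Psi}\le2a+2/B$, and
$$
\Pr(y_i\ge a)\ge\tfrac12\Pr(z_i\ge a)\ge\frac{e^{-(1-\eta)\ell}}{4Ba+4}.
$$
The number of such coordinates is binomial with mean at least $Ne^{\eta\ell}/O(\ell)$. Chebyshev's inequality gives the claim.

*Part 2 for $p=1$.* Let $\pi$ be the density of $z$ and $\mathbf 1_S$ the indicator vector of $S$. Privacy gives $P_z(S)\le e^\varepsilon P_{z-\mathbf 1_S}(S)$, so
$$
\mathbb E\exp\sum_{i\in S}\big(\Psi(z_i)-\Psi(z_i-1)\big)
=\sum_S\int\pi(z-\mathbf 1_S)P_z(S)\,dz\le e^\varepsilon .
$$
Moreover $\Psi(t)-\Psi(t-1)=Bg(t/a)+O(B/a)$ uniformly in $t$. Jensen's inequality gives $NB(\mathbb EG-o(1))\le\varepsilon$. Since $NB=\kappa\varepsilon$, the claim follows.

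*Part 2 for $p=2$.* Here $NB^2=4\kappa\mu^2$ and $B\to0$.

**Step 1: a symmetric test.** Let $\mathbb P^\pm$ be the law of $(z,v,S)$ when $S\sim P_{z\pm v/4}$. The experiment in the lemma is $\mathbb P^+$. The two laws have the same marginal on $(z,v)$. Their conditional laws form private pairs because $\operatorname{osc}(v/2)\le1$. Hence $(\mathbb P^+,\mathbb P^-)$ is private. Define
$$
W=\frac B2\sum_{i\in S}g(z_i/a)\,v_i .
$$
Replacing $v$ by $-v$ exchanges the two laws. So the law of $W$ under $\mathbb P^-$ is the law of $-W$ under $\mathbb P^+$.

**Step 2: the limit law.** Work under $\mathbb P^+$, and put
$$
c_i=\frac B2g(y_i/a),\qquad W'=\sum_{i\in S}c_iv_i,\qquad V=\sum_{i\in S}c_i^2=\kappa\mu^2G\in[0,3\mu^2].
$$
Since $g$ is Lipschitz and $|y_i-z_i|=\frac14$, we have $|W-W'|=O(NB/a)=O(1/\ell)$.

Given $y$, the set $S$ is independent of $v$. By Bayes' rule, given $(y,S)$ the signs $v_i$ are independent with means
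$$
m_i=\tanh\frac{\Psi(y_i+\frac14)-\Psi(y_i-\frac14)}2=\frac{c_i}2+O(B/a+B^3).
$$
For fixed real $t$, uniformly in $y_i$,
$$
\cos(tc_i)+\mathrm i\,m_i\sin(tc_i)=\exp\big(\mathrm itc_i^2/2-t^2c_i^2/2+o(B^2)\big).
$$
Multiplying over the $N$ elements of $S$ gives, uniformly in $(y,S)$,
$$
\mathbb E[e^{\mathrm itW'}\mid y,S]=e^{\mathrm itV/2-t^2V/2}+o(1).
$$
Pass to a subsequence on which $\mathbb EV$ tends to its limit superior and $V$ converges in law to some $V_\infty\in[0,3\mu^2]$. Under $\mathbb P^+$, the statistic $W$ then converges in law to
$$
W_\infty=V_\infty/2+\sqrt{V_\infty}\,\zeta .
$$
Under $\mathbb P^-$ it converges in law to $-W_\infty$. It remains to prove $\mathbb EV_\infty\le\mu^2$.

**Step 3: concentrated privacy.** Letting $\lambda\downarrow1$ gives $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le\rho$. By data processing and weak lower semicontinuity, the relative entropy of the law of $W_\infty$ with respect to that of $-W_\infty$ is at most $\rho$.

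For each $s\ge0$, the law $\mathcal N(s/2,s)$ has density $e^w$ with respect to $\mathcal N(-s/2,s)$. The same holds for the two mixtures. Their relative entropy is therefore $\mathbb EW_\infty=\mathbb EV_\infty/2$, and so $\mathbb EV_\infty\le2\rho=\mu^2$.

**Step 4: approximate privacy.** We have
$$
\mathbb P^+(W>\varepsilon)-e^\varepsilon\,\mathbb P^-(W>\varepsilon)\le\delta .
$$
The limit laws have no atom at $\varepsilon>0$. Passing to the limit gives $\mathbb E\,\delta_\varepsilon(V_\infty)\le\delta=\delta_\varepsilon(\mu^2)$.

By (1) and (3), $\delta_\varepsilon$ is convex and strictly increasing on $[0,3\mu^2]$. Jensen's inequality gives $\mathbb EV_\infty\le\mu^2$. ∎

### Proof of Theorem 1

*Lower bound.* Take $\kappa=p+1$. For $t\ge0$ set
$$
g(t)=\min\{t,1\}\quad(p=1),\qquad g(t)=\min\{t/\sqrt\eta,\sqrt t,1\}\quad(p=2),
$$
and extend $g$ to an odd function. In both cases
$$
\gamma\le\frac p{p+1},\qquad g(t)^p\ge\min\{t,1\}-\eta\quad\text{for all real }t.
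$$

Consider a private mechanism with worst-case expected error $\mathcal E$, and apply Lemmas 3 and 4. Suppose at least $N$ coordinates of $y$ are at least $a$. Then each selected item below $a$ can be exchanged for a distinct unselected item of score at least $a$. Hence
$$
\operatorname{err}(y,S)\ge\frac1N\sum_{i\in S}(a-y_i)_+\ge a(1-\eta-G).
$$
This event has probability $1-o(1)$, the error is always nonnegative, and $|G|\le1$. Therefore
$$
\mathcal E+1\ge a\Big(\frac p{p+1}-\eta-o(1)\Big)\ge\big(1-O(\eta)-o(1)\big)\frac\ell B .
$$
Here $B=(p+1)^{1/p}b$ and $\ell/B\to\infty$. Let $\eta\to0$.

*Upper bound for $N\to\infty$.* In random-temperature peeling, $B\le2b$, and every accepted schedule satisfies Lemma 2. The schedule does not depend on the data, so the mechanism is private by convexity.

By Hoeffding's inequality, a draw is accepted with probability at least $1-N^{-2}$. The error is nonnegative, so conditioning on acceptance multiplies its mean by at most $(1-N^{-2})^{-1}$. Corollary 1 gives
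$$
\mathbb E\operatorname{err}\le\frac{\ell+1}{(1-N^{-2})\,b}\Big(\frac{\theta_N}{1-\eta}\Big)^{1/p}.
$$
Now $\theta_N\to1/(p+1)$, and $\eta$ is arbitrary.

*Upper bound for $p=1$ and every $N\ge2$.* We first split the problem into $N$ separate selections by colour coding [24].

A random map $[L]\to[N]$ is injective on a given $N$-set with probability $N!/N^N\ge e^{-N}$. By a union bound, there is a family $\mathcal F$ of at most $\lceil e^N(1+\ln\binom LN)\rceil$ maps such that every $N$-set is mapped injectively by some member. Discard the members that are not surjective. Uniformly in $N$,
$$
\ln|\mathcal F|=O(N+\ln\ell)=o(N\ell).
$$

Give $f\in\mathcal F$ the score $\sum_{j=1}^N\max_{i\in f^{-1}(j)}x_i$. The largest of these scores is $\operatorname{top}_N(x)$, and adding a ballot raises each by an amount in $[0,N]$. Sample $f$ from the softmax at inverse temperature $\eta\varepsilon/N$. This step is $\eta\varepsilon$-DP. By Lemma 1, its expected loss is at most $N\ln|\mathcal F|/(\eta\varepsilon)$.

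Independently, draw $u_1,\dots,u_N$, each uniform on $[0,1]$, with $\sum_ju_j=N/2$ [25]. To do so, use pairs $(u,1-u)$. If $N$ is odd, also use one triple $(u,\{u+\frac12\},1-\{2u\})$, where braces denote the fractional part.

Put $B=2(1-\eta)\varepsilon/N$, and select one item from each class $f^{-1}(j)$ by the softmax at $Bu_j$. These selections together are $(1-\eta)\varepsilon$-DP. By Lemma 1 and the concavity of the logarithm, their total expected loss is at most
$$
\frac1B\sum_j\ln|f^{-1}(j)|\le\frac{N\ell}B .
$$
The whole mechanism is $\varepsilon$-DP, with expected error at most
$$
\frac{N\ell}{2(1-\eta)\varepsilon}+\frac{\ln|\mathcal F|}{\eta\varepsilon}
=\Big(\frac1{1-\eta}+o(1)\Big)\frac{N\ell}{2\varepsilon}.
$$
Let $\eta\to0$. ∎

### Proof of Theorem 2

*Part 1.* Apply Lemmas 3 and 4 with $\kappa=1+\eta$ and $g(t)=\min\{t/\eta,1\}$ for $t\ge0$.

Suppose that $\Delta+1\le(1-\eta)a$ along a subsequence. On the event of Lemma 4(1), every item that is not $(\Delta+1)$-bad has $y_i\ge\eta a$, and hence $g(y_i/a)=1$. It follows that $\mathbb EG\to1$, which contradicts Lemma 4(2). So eventually
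$$
\Delta+1>(1-\eta)a\ge\frac{(1-\eta)^2}{1+\eta}\cdot\frac\ell b .
$$
Let $\eta\to0$.

*Part 2.* In round $t$, at least $m=N-t+1$ of the original top $N$ items remain. The probability of choosing a $\Delta$-bad item is therefore at most $Le^{-\beta\Delta}/m$.

Take $\Delta=(\ell+\sqrt\ell)/\beta$. For any $\theta>0$, the rounds with $m\le\theta N$ form a fraction at most $\theta$ of all rounds. Each other round chooses a bad item with probability at most $e^{-\sqrt\ell}/\theta$. Thus the expected bad fraction tends to zero.

If $\ln N=o(\ln L)$, take instead $\Delta=(\ln(NL)+\sqrt\ell)/\beta=(1+o(1))\ell/\beta$ and apply a union bound over the rounds. ∎

### Proof of Theorem 3

*Upper bound.* The derivative of $\alpha^\beta$ in direction $u$ has $\ell_1$ norm
$$
\beta\sum_i\alpha_i^\beta\,\big|u_i-\langle\alpha^\beta,u\rangle\big|\le\beta\|u\|_\infty ,
$$
by Cauchy–Schwarz. Averaging over $\beta\in[0,2c]$ shows that $f$ is $c$-Lipschitz. Lemma 1 with $m=1$ gives $\Delta\le(\ln L)/(2c)$.

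*Lower bound.* The Jacobian $J$ of $f$ exists almost everywhere. For a uniform sign vector $v$,
$$
\operatorname{tr}J=\mathbb E\langle v,Jv\rangle\le c.
$$
Let $z\sim\mathcal N(0,\sigma^2I)$. Gaussian integration by parts gives
$$
\sigma M_L-\Delta\le\mathbb E\langle z,f(z)\rangle=\sigma^2\,\mathbb E\operatorname{tr}J(z)\le\sigma^2c .
$$
Choose $\sigma=M_L/(2c)$. ∎

### Proof of Corollary 2

The two parts of Theorem 2 together give $\beta\le(1+o(1))b$.

Fix $\eta\in(0,1)$. Take $n=\lfloor(1-\eta)\ell/b\rfloor$ identical ballots that approve the same $N$ items. At least $L-2N$ unapproved items remain in every round. Each round therefore chooses an approved item with probability at most
$$
\frac{Ne^{\beta n}}{L-2N}\le\frac{e^{(1-\eta+o(1))\ell}}{e^\ell-2}\to0 .
$$
The expected error is $(1-o(1))n$. Let $\eta\to0$. ∎
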